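# On Partial Solutions to Minimal Constraint Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint network is minimal if each tuple of each constraint occurs in some solution. Gottlob proved that computing a solution to such a network is NP-hard, and Escamocher and O'Sullivan extended this to every fixed domain size $d\ge2$ and arity $k\ge2$ other than $d=k=2$. We prove that in all these cases, and for every fixed $\varepsilon>0$, it is NP-hard even to assign consistent values to an $\varepsilon$-fraction of the variables. This remains true if every consistent instantiation of fewer than $d(k-1)$ variables is promised to extend to a solution. The bound is exact: by a theorem of Dechter, the same promise for $d(k-1)$ variables allows a full solution to be computed greedily. Finally, for minimal networks of any fixed arity $k\ge2$ with $n$ variables and up to $n^\varepsilon$ values, it is NP-hard to instantiate $n^\varepsilon$ variables consistently.

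## 1. Introduction

This paper asks how much of a solution can be recovered in polynomial time from a minimal constraint network, and how far minimality must be strengthened before a whole solution can be recovered.

### 1.1. Minimal constraint networks

Minimal networks were introduced by Montanari [14]. They are the networks from which no tuple can be removed without losing a solution.

For an example, take four variables $X_0,\dots,X_3$ over $\{1,2,3\}$. Impose $X_0\ne X_1$, $X_0\ne X_2$ and $X_0\neq X_3$, and allow all pairs of values on the other pairs of variables. Any consistent choice of values for two variables can be completed, so the network is minimal. The instantiation $X_1=1$, $X_2=2$, $X_3=3$ violates no constraint, but it leaves no value for $X_0$.

Similar dead ends exist with $d$ values and arity $k$. Let $d$ constraints meet in one variable, and let each use its other $k-1$ variables to exclude one value. This dead end involves $d(k-1)$ variables, and that number will turn out to be the tractability frontier.

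### 1.2. Computing solutions to minimal networks

Dechter [7] conjectured that a solution to a minimal network cannot be computed in polynomial time unless P=NP. Gottlob [12, Theorem 3.1] proved this for every fixed arity $k\ge2$, with bounded domains (nine values for $k=2$).

Escamocher and O'Sullivan [9] obtained hardness for all $d\ge3$, and for $d=2$ when $k\ge3$. They also showed that hardness can persist when all small partial solutions extend to solutions. Such robust forms of satisfiability were studied by Abramsky, Gottlob and Kolaitis [1]. The All or Nothing Theorem of Ham and Jackson [13] establishes one for every core constraint language without a weak near-unanimity polymorphism. There, the assignments promised to extend are those that satisfy a suitable finite set of primitive positive conditions.

These hardness results concern full solutions, and they leave room for good partial ones. In the binary networks of [12], for instance, the variables are clauses with at least three literals, and a value selects a literal. A truth assignment satisfying $7/8$ of the clauses is easy to find, and it gives consistent values to $7/8$ of the variables.

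### 1.3. Partial solutions and the tractability frontier

Call a network *$m$-extendable* if every consistent instantiation of at most $m$ variables extends to a solution. A nonempty minimal $k$-ary network is $k$-extendable, and larger $m$ gives a stronger promise. Our main result is the following.

> Fix $d,k\ge2$, $m\ge k$ and $\varepsilon>0$. If $m<d(k-1)$, then it is NP-hard to compute a consistent instantiation of $\varepsilon n$ variables in a nonempty minimal, $m$-extendable, $k$-ary network with $n$ variables and $d$ values.

The case $m=k$ concerns ordinary minimal networks, and covers all $(d,k)\ne(2,2)$. For $m\ge d(k-1)$, Dechter's local-to-global theorem [6] yields a full solution in polynomial time. So for fixed $d,k,m$ there is no intermediate case: either all variables can be instantiated efficiently, or no constant fraction can, unless P=NP.

The closest result on approximation is OpenAI's recent theorem that it is NP-hard to find an independent set of any fixed positive density in a three-colorable graph [15]. Its statement gives no minimality. Indeed, a three-colorable graph may be uniquely colorable even if its girth is large [5]. We use the *method* of [15] to produce hypergraphs that, in the satisfiable case, map to the circle in a nearly rigid way (Section 3.1). We then show that such a map, together with large girth, makes the colorings as flexible as Dechter's bound permits (Section 3.2). This second step is the principal new ingredient.

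The main theorem is proved in Section 3.3, and Section 3.4 treats unbounded domains. Section 4 draws the tractability frontier and shows that it also governs the recognition of $m$-extendable networks. Section 5 concludes.

## 2. Preliminaries and basic definitions

We write $[n]=\{1,\dots,n\}$.

**Networks and instantiations.** A *constraint network* consists of finitely many variables with finite domains, and of constraints. Each constraint has a scope of distinct variables and a table of allowed tuples. The network is *$d$-valued* if all domains lie in one set of $d$ values. As in [12], we take $k$-ary networks to be *complete*: there is one constraint, possibly trivial, for each nonempty set of at most $k$ variables.

An *instantiation* assigns values to a set $W$ of variables, and its *size* is $|W|$. It is *consistent* if it satisfies all constraints whose scopes lie in $W$. A *solution* is a consistent instantiation of all variables.

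**Minimality and extendability.** A network is *minimal* if each tuple of each constraint extends to a solution, and *nonempty* if some constraint has a tuple. It is *$m$-extendable* if each consistent instantiation of size at most $m$, including the empty one, extends to a solution. A search problem with a promise is *NP-hard* if a polynomial-time algorithm for the promised instances would imply P=NP.

**Hypergraphs.** An edge of a *$k$-hypergraph* is a tuple $(v_0,\dots,v_{k-1})$ of distinct vertices, indexed by $\mathbb Z_k$. The *girth* is the length of a shortest cycle of the vertex-edge incidence graph, and a *forest* has no such cycle. The distance between two vertices is the least number of edges on a path joining them. The hypergraph $H[F]$ has vertex set $F$ and all edges of $H$ that lie inside $F$.

A vertex set is *independent* if it contains no edge. A partial coloring is *proper* if no fully colored edge is monochromatic.

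**Phase maps.** Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ denote distance from $0$. An *$\eta$-phase map* of a $k$-hypergraph is a map $\varphi$ from its vertices to $\mathbb T$ such that
$$\|\varphi(v_i)-\varphi(v_0)-i/k\|\le\eta$$
for every edge $(v_0,\dots,v_{k-1})$ and every $i$. Thus each edge is mapped close to a regular $k$-gon.

## 3. NP-hardness of computing partial solutions

Our networks express hypergraph coloring. One lemma supplies the gap, and a second supplies minimality.

### 3.1. The Phase Lemma

**Lemma 3.1 (Phase Lemma).** *Fix integers $k\ge2$ and $g$, and reals $\eta,\varepsilon>0$. There is a polynomial-time transformation of 3SAT instances $C$ into $k$-hypergraphs $H$ of girth greater than $g$ such that:*

1. *if $C$ is satisfiable, then $H$ has an $\eta$-phase map;*
2. *otherwise, every independent set of $H$ has fewer than $\varepsilon|V(H)|$ vertices.*

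The proof is in Appendix A. It adapts the reduction of [15], and we claim no novelty for that technique. Since we need arbitrary arity, arbitrarily accurate phases and large girth, we give the argument in full.

### 3.2. The Extension Lemma

**Lemma 3.2 (Extension Lemma).** *Let $d,k\ge2$ with $(d,k)\neq(2,2)$. There are $\eta>0$ and $g$ with the following property. In every $k$-hypergraph that has girth greater than $g$ and an $\eta$-phase map, every proper partial $d$-coloring of fewer than $d(k-1)$ vertices extends to a proper $d$-coloring.*

To illustrate the idea, let $d=3$ and $k=2$. Adjacent vertices have nearly opposite phases, so dividing the circle into three equal arcs gives a proper coloring. Near any vertex $x$, this coloring is almost a two-coloring. Suppose the successive levels of a tree hanging from $x$ have colors $1,2,1,2,\dots$, and we want $x$ to have color $2$. We can recolor the levels $2,3,1,2,\dots$, and the change has died out by depth two.

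Recoloring in layers around precolored vertices is a familiar device; see Albertson [2]. Here the phase map guarantees that there is always room for it.

**Proof.** Put
$$w=d(k-1),\qquad \ell=d^k,\qquad R=w(\ell+1),\qquad \eta=\frac1{5k\ell(\ell+1)},\qquad g=2w(4R+3).$$
Let $H$ have girth greater than $g$ and an $\eta$-phase map $\varphi$. Let $\psi$ be a proper partial coloring of a set $U$ with $|U|<w$.

*Step 1: Patterns.* A *pattern* is a non-constant map $\mathbb Z_k\to[d]$. Two patterns are *neighbors* if they differ in at most one position. We use the following observation repeatedly.

$(*)$ If $p,p'$ are neighbors, then a map that agrees in each position with $p$ or with $p'$ is equal to $p$ or to $p'$. In particular, it is non-constant.

Consider the graph on all maps $\mathbb Z_k\to[d]$ that joins maps differing in one position. It is the Cartesian product of $k$ copies of $K_d$. The vertex connectivity of a Cartesian product of connected graphs is at least the sum of their connectivities [17], so this graph is $k(d-1)$-connected. Since $(d,k)\ne(2,2)$, we have $k(d-1)>d$. The graph therefore stays connected when the $d$ constant maps are removed. Allowing repetitions, any two patterns are joined by a *walk* of exactly $\ell$ steps, each step going to a neighbor.

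*Step 2: A base coloring.* Choose a walk $p_0,\dots,p_\ell$ with $p_\ell(i)=p_0(i+1)$ for all $i\in\mathbb Z_k$. Define $c:\mathbb T\to[d]$ by giving the arc
$$\Big[\frac{i\ell+j}{k\ell},\frac{i\ell+j+1}{k\ell}\Big)\qquad(0\le i<k,\ 0\le j<\ell)$$
the color $p_j(i)$. For $\theta\in\mathbb T$, define $P_\theta(a)=c(\theta+a/k)$ for $a\in\mathbb Z_k$.

On the displayed arc, $P_\theta$ is the pattern $a\mapsto p_j(a+i)$. On the next arc it is $a\mapsto p_{j+1}(a+i)$; for $j=\ell-1$ this holds by the choice of $p_\ell$. Hence:

$(**)$ On an interval of length less than $1/(k\ell)$, the pattern $P_\theta$ takes at most two values, and they are neighbors.

Let $\chi_0=c\circ\varphi$. For an edge $(v_0,\dots,v_{k-1})$, the points $\theta_i=\varphi(v_i)-i/k$ lie in an interval of length $2\eta$, and $\chi_0(v_i)=P_{\theta_i}(i)$. By $(*)$ and $(**)$, the coloring $\chi_0$ is proper. We may thus assume $U\neq\emptyset$.

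*Step 3: The surroundings of $U$.* For $0\le i\le w$, let $F_i$ be the set of vertices at distance at most $i(\ell+1)$ from $U$. Every component of $H[F_i]$ meets $U$. So the number of components lies between $1$ and $w-1$, and it does not increase with $i$. Choose $i<w$ for which this number is the same for $F=F_i$ and $F^+=F_{i+1}$. Then each component of $H[F^+]$ contains exactly one component of $H[F]$.

The incidence graph of $H[F^+]$ is covered by fewer than $w$ balls of radius $2R+1$. A shortest path has at most $4R+3$ nodes in each ball, so each component has diameter less than $w(4R+3)$. A connected graph with a cycle has one of length at most twice its diameter plus one. By the choice of $g$, the hypergraph $H[F^+]$ is therefore a forest.

Delete the edges of $H[F]$ from this forest. No remaining component contains two vertices of $F$, because they would also be joined in $H[F]$, giving a cycle. Every vertex of $F^+$ remains joined to $F$ by a shortest path of $H$. The remaining components are thus trees $T_x$, one rooted at each $x\in F$. The depth of a vertex in its tree equals its distance from $F$, and is at most $\ell+1$.

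*Step 4: Coloring $F$.* We claim that $\psi$ extends to a proper coloring $\psi'$ of $H[F]$. Otherwise, take an inclusion-minimal set $E'$ of edges of $H[F]$ such that every extension of $\psi$ to $F$ makes some edge of $E'$ monochromatic.

Each vertex outside $U$ that lies on an edge of $E'$ lies on at least $d$ of them. If not, drop its edges, color by minimality, and then recolor this vertex. That is possible because each dropped edge excludes at most one color.

Since $\psi$ is proper, some edge of $E'$ contains a vertex $x\notin U$. Take $d$ edges of $E'$ through $x$. Their other $d(k-1)$ vertices are the roots of disjoint branches of the forest $E'$. In each branch, a vertex farthest from $x$ lies on only one edge of $E'$, and so belongs to $U$. This gives $|U|\ge w$, a contradiction.

*Step 5: Coloring the trees.* Fix $x\in F$. Since $T_x$ is a tree, we can assign classes $\lambda(v)\in\mathbb Z_k$ to its vertices so that $\lambda(x)=0$ and, on each edge $(v_0,\dots,v_{k-1})$, the difference $\lambda(v_i)-i$ does not depend on $i$. Each edge then contains each class once.

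Put $\theta(v)=\varphi(v)-\lambda(v)/k$. This varies by at most $2\eta$ on an edge. Hence all its values on $T_x$ lie in an interval of length $4\eta(\ell+1)<1/(k\ell)$. By $(**)$ there are neighbors $P,P'$ such that
$$\chi_0(v)=P_{\theta(v)}(\lambda(v))\in\{P(\lambda(v)),\,P'(\lambda(v))\}\qquad\text{for all } v\in T_x .$$
Choose a walk $q_0,\dots,q_\ell$ with $q_0(0)=\psi'(x)$ and $q_\ell=P$. Give each vertex $v\in T_x$ of depth $h\le\ell$ the color $q_h(\lambda(v))$. Do this for every $x\in F$, and let all other vertices keep their colors under $\chi_0$.

The resulting coloring extends $\psi'$. To see that it is proper, consider the three kinds of edges.

- An edge inside $F$ is properly colored by $\psi'$.
- An edge of a tree $T_x$ has one vertex at some depth $h$ and the others at depth $h+1$. Apply $(*)$ to $q_h,q_{h+1}$ if $h<\ell$, and to $P,P'$ if $h=\ell$.
- Any other edge has a vertex outside $F^+$. All its vertices are then at distance at least $\ell+1$ from $F$, so they keep their colors under $\chi_0$. $\square$

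### 3.3. Intractability of computing partial solutions

We can now prove the main result.

**Theorem 3.3.** *Fix $d,k\ge2$, an integer $m$ with $k\le m<d(k-1)$, and $0<\varepsilon\le1$. Given a $d$-valued $k$-ary network with $n$ variables, it is NP-hard to distinguish between the following cases:*

1. *the network is nonempty, minimal and $m$-extendable;*
2. *the network has no consistent instantiation of size at least $\varepsilon n$.*

*Consequently, computing a consistent instantiation of size at least $\varepsilon n$ in a network of the first kind is NP-hard.*

**Proof.** The hypothesis on $m$ excludes $(d,k)=(2,2)$. Take $\eta$ and $g$ from the Extension Lemma. Transform a 3SAT instance $C$ into a hypergraph $H$ by the Phase Lemma, with $\varepsilon/d$ in place of $\varepsilon$.

Let $N_H$ have the vertices of $H$ as variables, each with domain $[d]$. The constraint on each edge forbids the $d$ constant tuples. All other constraints of arity at most $k$ allow every tuple. The consistent instantiations of $N_H$ are exactly the proper partial colorings of $H$, and $N_H$ is computable in polynomial time.

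If $C$ is satisfiable, then $N_H$ is $m$-extendable by the Extension Lemma. Every tuple of every constraint is a proper partial coloring of at most $k\le m$ vertices, so $N_H$ is also nonempty and minimal.

If $C$ is unsatisfiable, then each of the $d$ color classes of a proper partial coloring is independent, and so has fewer than $\varepsilon n/d$ vertices. The second case therefore holds.

Finally, suppose an algorithm solves the search problem within a polynomial time bound $p$. Run it on $N_H$ for $p(|N_H|)$ steps, and accept if it has output a consistent instantiation of size at least $\varepsilon n$. This decides whether $C$ is satisfiable. $\square$

Taking $m=k$ gives the following strengthening of the theorems in [9, 12].

**Corollary 3.4.** *Fix $d,k\ge2$ with $(d,k)\ne(2,2)$, and $0<\varepsilon\le1$. Unless P=NP, no polynomial-time algorithm consistently instantiates an $\varepsilon$-fraction of the variables of every nonempty minimal $d$-valued $k$-ary network.*

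### 3.4. The case of unbounded domains

If the domain may grow, the constant fraction can be replaced by an arbitrarily small power of $n$. We use Zuckerman's strong dispersers, in the way they are used to amplify the hardness of clique.

**Proposition 3.5 (Zuckerman [18, Theorem 1.9]).** *For every $\varepsilon>0$ there is a constant $c$ such that the following holds for each constant $\sigma\in(0,1/2]$ and all large powers of two $n$. One can compute in time polynomial in $n$ a map $f:[n]\times[D]\to[M]$, with $D\le c\log n/\log(1/\sigma)$ and $M=n^{\Omega(1)}$, such that every $X\subseteq[n]$ with $|X|\ge n^\varepsilon$ satisfies $|f(X,y)|\ge\sigma M$ for some $y\in[D]$.*

**Theorem 3.6.** *Fix $m\ge k\ge2$ and $0<\varepsilon<1$. It is NP-hard to compute a consistent instantiation of size at least $n^\varepsilon$ in a nonempty minimal, $m$-extendable, $k$-ary network with $n$ variables and at most $n^\varepsilon$ values.*

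**Proof.** Let $d=m+1$, and choose $\sigma$ so small that $d^D\le n^\varepsilon$ in Proposition 3.5. Lemmas 3.1 and 3.2, with arity two, transform $C$ into a graph $G$ on $\nu$ vertices with the following properties. If $C$ is satisfiable, every proper partial $d$-coloring of at most $m$ vertices extends to $G$. Otherwise, $G$ has no independent set of size at least $\sigma\nu/(2d)$.

Choose $n$ polynomial in $\nu$ so that $M\ge\nu$, and let $u(x,y)$ be the vertex numbered $f(x,y)\bmod\nu$. Each vertex has at most $2M/\nu$ preimages in $[M]$. Thus $|X|\ge n^\varepsilon$ implies $|u(X,y)|\ge\sigma\nu/2$ for some $y$.

The network has variable set $[n]$ and domain $[d]^D$. Call an instantiation $(a_x)_{x\in X}$ *good* if, for each $y\in[D]$, the rule $u(x,y)\mapsto a_x(y)$ is a well-defined proper partial coloring of $G$. Each constraint of arity at most $k$ allows exactly the good instantiations of its scope. The network has polynomial size. Goodness is a condition on pairs of variables, so an instantiation is consistent exactly when it is good.

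Suppose $C$ is satisfiable. A good instantiation of size at most $m$ gives $D$ partial colorings. Extend them separately to proper colorings $\chi_1,\dots,\chi_D$ of $G$. Then $a_x(y)=\chi_y(u(x,y))$ defines a solution extending the instantiation. So the network is $m$-extendable, nonempty and minimal.

Suppose $C$ is unsatisfiable. A good instantiation of size at least $n^\varepsilon$ would properly color at least $\sigma\nu/2$ vertices, and its largest color class would be too large an independent set. We conclude as in Theorem 3.3. $\square$

## 4. Recognition and the tractability frontier

The bound on $m$ in Theorem 3.3 cannot be raised unless P=NP. This follows from a known result, whose short proof we recall.

**Proposition 4.1 (Dechter [6]).** *Suppose that, in a $d$-valued $k$-ary network, every consistent instantiation of size at most $d(k-1)$ can be consistently extended to any one further variable. Then the same holds for consistent instantiations of every size.*

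**Proof.** Suppose a consistent instantiation cannot be extended to a variable $X$. For each value of $X$, choose a violated constraint. These constraints involve at most $d(k-1)$ variables besides $X$. The restriction of the instantiation to those variables cannot be extended to $X$ either, a contradiction. $\square$

**Theorem 4.2.** *Fix $d,k\ge2$, $m\ge k$ and $0<\varepsilon\le1$. For $d$-valued $k$-ary networks with $n$ variables, the following classification holds. In the first two rows, the input is promised to be minimal and $m$-extendable.*

| Problem | $m<d(k-1)$ | $m\ge d(k-1)$ |
|---|---|---|
| Compute a solution | NP-hard | polynomial |
| Consistently instantiate at least $\varepsilon n$ variables | NP-hard | polynomial |
| Decide $m$-extendability | NP-complete | polynomial |

**Proof.** All lower bounds follow from Theorem 3.3. Deciding $m$-extendability is in NP, since one can guess a solution for each of the polynomially many consistent instantiations of size at most $m$.

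Now let $m\ge d(k-1)$. An $m$-extendable network satisfies the hypothesis of Proposition 4.1, so a solution can be built one variable at a time. Conversely, that hypothesis implies $m$-extendability, and it can be checked in polynomial time. $\square$

## 5. Summary, discussion, and future research

We have strengthened the hardness theorem for minimal networks in three ways.

- For fixed $d,k\ge2$ other than $d=k=2$, it is NP-hard to instantiate any fixed positive fraction of the variables consistently.
- This hardness persists under $m$-extendability for every $m<d(k-1)$, which is exactly up to the point where the greedy algorithm takes over.
- With up to $n^\varepsilon$ values, even $n^\varepsilon$ consistent variables are NP-hard to find, for every fixed arity and every fixed level of extendability.

Our results count the variables that can be instantiated without any violation. They do not concern the fraction of satisfied constraints, which is a poor measure in a complete network, where most constraints may be trivial.

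For fixed $d$ and $k$, the constants in Appendix A come from Ramsey's theorem, and we obtain no useful bound below $\varepsilon n$. It would be interesting to know whether $n^{1-\delta}$ variables are already out of reach for some $\delta>0$. A second problem is to classify the fixed constraint languages for which Corollary 3.4 holds.

## Appendix A. Proof of the Phase Lemma

Sections A.1–A.3 follow the approach of [15]: phase vectors over layered Label Cover, junta approximation of Lipschitz functions, alignment of lists by Ramsey and minimax arguments, and geometrically distributed coefficients. Section A.4 is a bounded-degree form of the classical high-girth construction [8, 10].

We may assume that $\eta,\varepsilon\in(0,1)$ are rational. Products of intervals or circles carry the maximum metric and the uniform measure.

### A.1. Tools and constants

**Label Cover** [3, 11, 16]. For every $\delta>0$ there are finite sets $\Sigma_U,\Sigma_V$ and a polynomial-time transformation of 3SAT instances $C$ into bipartite graphs $(U,V,E)$ of bounded degree, with a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge $e$. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. If $C$ is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $\delta$-fraction.

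In the second case, suppose each vertex has a list of at most $D$ labels. Then at most a $D^2\delta$-fraction of the edges can be satisfied from the lists, as one sees by choosing labels from the lists at random.

**Juntas** (Austin [4, Theorem 1.1]). For all $L,\gamma>0$ there is an integer $J(L,\gamma)\ge1$ with the following property. For every finite set $S$, each $L$-Lipschitz real function on $[0,1]^S$ or $\mathbb T^S$ is within $\gamma$ in $L^1$ of a function of at most $J(L,\gamma)$ coordinates.

**Influences.** Put
$$\alpha=\frac{\varepsilon}{26k},\qquad L=\frac1\eta,\qquad \tau=\frac{\alpha}{J(L,\alpha)},\qquad J_0=J(L,\tau/5).$$
For $\Phi:\mathbb T^B\to[0,1]$, the *influence* of $j\in B$ is $\mathbb E|\Phi(h)-\Phi(h')|$, where $h$ is uniform and $h'$ arises from $h$ by resampling coordinate $j$. If $\Phi$ is $L$-Lipschitz, then:

- **(I1)** At most $J_0$ coordinates have influence at least $\tau/2$.
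- **(I2)** If all influences are below $\tau$, then $\mathbb E|\Phi(h+a)-\Phi(h)|\le6\alpha$ for every $a\in\mathbb T^B$.

For (I1), a coordinate not used by a $\tau/5$-approximation has influence at most $2\tau/5$.

For (I2), take an $\alpha$-approximation. Resampling its coordinates one at a time changes $\Phi$ by at most $J(L,\alpha)\tau=\alpha$ in expectation. Resampling all the others changes it by at most $2\alpha$. So the values at two independent points differ by at most $3\alpha$ in expectation. Now compare both $h$ and $h+a$ with an independent third point.

**Frames.** Fix integers $s\ge2$ and $D$. A *marking* of $[r]$ assigns to each nonempty $I\subseteq[r]$ with $|I|\le s$ a set $X(I)$ of at most $D$ integers from $[\min I,\max I]$. A *frame* consists of an $s$-element set $B\subseteq[r]$ and a map $\rho:[r]\to B$. It *fits* $X$ if $\rho(X(I))\subseteq I$ for all nonempty $I\subseteq B$.

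**Lemma A.1.** *There are $r=r(s,D,\alpha)$ and a rational distribution on frames such that each marking of $[r]$ is fitted with probability at least $1-\alpha$.*

**Proof.** We apply the minimax theorem to a finite game with payoffs $0$ and $1$, which has rational optimal strategies. It suffices to find, for each distribution on markings, one frame that fits with probability at least $1-\alpha$.

Let $\beta=\alpha/(s2^s)$ and $e(I,y)=\mathbb E\,|X(I)\cap[1,y]|$, which lies in $[0,D]$. Color each $Z\subseteq[r]$ with $2\le|Z|\le s+1$ by the list of integers $\lfloor e(Z\setminus\{y\},y)/\beta\rfloor$, with $y\in Z$ taken in increasing order. The number of colors is bounded in terms of $s,D,\alpha$. By Ramsey's theorem, if $r$ is large enough there are
$$b_1<c_1<b_2<\dots<c_{s-1}<b_s$$
among which the color of a subset depends only on its size. Let $B=\{b_1,\dots,b_s\}$, and let $\rho$ map $(c_{i-1},c_i]$ to $b_i$, where $c_0=0$ and $c_s=r$.

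Let $b_i<b_j$ be consecutive elements of a set $I\subseteq B$. The points $c_i$ and $c_{j-1}$ have the same position relative to $I$, so $e(I,c_{j-1})-e(I,c_i)<\beta$. Hence $X(I)$ meets $(c_i,c_{j-1}]$ with probability less than $\beta$. Every point of $[\min I,\max I]$ outside these intervals is mapped into $I$. There are fewer than $s2^s$ choices of $I$ and of an interval, and a union bound finishes the proof. $\square$

**The remaining constants** are chosen in the following order.

1. Take an integer $K\ge4L/\tau$, and put $\kappa=\alpha/J_0$. A *random coefficient* takes the value $a/K$, for $0\le a\le K$, with probability proportional to $\kappa^a$.
2. Take $s\ge2$ so large that $s$ independent random coefficients include a $1$ with probability at least $1-\alpha$.
3. Put $\gamma=\alpha\tau/(4s)$ and $D=K^sJ(sL,\gamma)$.
4. Take $r$ and the distribution on frames from Lemma A.1.
5. Use Label Cover with $\delta=\alpha/(4^rD^2)$.
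6. Take an integer $P_0\ge3L/\gamma$, and put $P=kKP_0$.

None of these depends on $C$.

### A.2. The construction

A *chain* is a sequence $(e_1,\dots,e_{r-1})\in E^{r-1}$, where $e_i=(u_i,v_i)$. Its *question* and its answer set in layer $i\in[r]$ are
$$q_i=(v_1,\dots,v_{i-1},u_i,\dots,u_{r-1}),\qquad M_i=\Sigma_V^{\,i-1}\times\Sigma_U^{\,r-i}.$$
For $i\le j$, let $\pi_{ij}:M_i\to M_j$ apply $\pi_{e_i},\dots,\pi_{e_{j-1}}$ in coordinates $i,\dots,j-1$.

We define an auxiliary graph $\Gamma$. Its nodes are the pairs $(q,z)$, where $q$ is a question of some layer $i$ and $z\in\mathbb T^{M_i}$ has all coordinates multiples of $1/P$. It has two kinds of links:

- $(q,z)$ is linked to $(q,z')$ if $z$ and $z'$ are at distance at most $1/P$;
- for each chain and each $i$, the node $(q_i,z)$ is linked to $(q_1,z\circ\pi_{1i})$.

Give each link length $1/P$, and let $\operatorname{dist}$ be the path distance. For a node $x=(q,z)$, the node $x+i/k$ is obtained by adding $i/k$ to all coordinates of $z$. Each question occurs in boundedly many chains, so $\Gamma$ has bounded degree and polynomial size.

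Now choose independently a uniform chain and a random frame $(B,\rho)$. For each $j\in B$, choose independently a random coefficient $t_j$ and a uniform $\theta_j\in[0,1]^{M_j}$. Put
$$z=\sum_{j\in B}t_j\,(\theta_j\circ\pi_{1j})\ \bmod 1. \tag{1}$$
Let $\hat z$ be the same sum after rounding all coordinates of the $\theta_j$ down to multiples of $1/P_0$. Then $(q_1,\hat z)$ is a node of $\Gamma$, and $\hat z$ is within $s/P_0$ of $z$.

The frame, the coefficients and the rounded $\theta_j$ have a fixed rational distribution. They can therefore be generated from a uniform element of a fixed finite set $\Omega_0$. Let $\Omega=E^{r-1}\times\Omega_0$, and write $x(\omega)=(q_1,\hat z)$ for the node generated by $\omega\in\Omega$.

Let $\mathcal E$ consist of all tuples $(\omega_0,\dots,\omega_{k-1})\in\Omega^k$, with repetitions allowed, such that
$$\operatorname{dist}\big(x(\omega_i),\,x(\omega_0)+i/k\big)\le\eta\qquad\text{for all } i.$$
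Each node equals $x(\omega)$ for boundedly many $\omega$, and the balls of radius $\eta$ in $\Gamma$ have bounded size. Thus each $\omega$ occurs in boundedly many tuples, and $(\Omega,\mathcal E)$ is computable in polynomial time.

### A.3. Correctness

**Fact 1.** *If $C$ is satisfiable, then $(\Omega,\mathcal E)$ has an $\eta$-phase map.*

A labeling that satisfies all edges gives each question $q$ an answer $\sigma(q)$, and $\pi_{1i}(\sigma(q_1))=\sigma(q_i)$ in every chain. Put $\varphi(q,z)=z(\sigma(q))$. This changes by at most $1/P$ along each link, and $\varphi(x+i/k)=\varphi(x)+i/k$. Hence $\omega\mapsto\varphi(x(\omega))$ is an $\eta$-phase map. $\Diamond$

**Fact 2.** *If $C$ is unsatisfiable and $A\subseteq\Omega$ contains no tuple of $\mathcal E$, then $|A|<\varepsilon|\Omega|/2$.*

Assume $A\ne\emptyset$, and define on the nodes of $\Gamma$
$$f(x)=\max\{0,\ 1-L\operatorname{dist}(x,x(A))\}.$$
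If $\omega\in A$, then $f(x(\omega))=1$. Moreover, $f(x(\omega)+i/k)=0$ for some $1\le i<k$, since otherwise $\omega$ would begin a tuple of $\mathcal E$ inside $A$. Thus
$$\frac{|A|}{|\Omega|}\le\sum_{i=1}^{k-1}\mathbb E_\omega\big|f(x(\omega)+i/k)-f(x(\omega))\big|. \tag{2}$$

For each question $q$, the function $f(q,\cdot)$ is $L$-Lipschitz on its grid. Extend it to an $L$-Lipschitz function $f_q$ from the whole torus to $[0,1]$. Passing to a nearest grid point and using one link gives, in every chain,
$$|f_{q_1}(y\circ\pi_{1i})-f_{q_i}(y)|\le3L/P\le\gamma\qquad\text{for all } y\in\mathbb T^{M_i}. \tag{3}$$
We will show that, for $z$ as in (1) and every constant vector $a$,
$$\mathbb E\,|f_{q_1}(z+a)-f_{q_1}(z)|\le11\alpha. \tag{4}$$
Since $sL/P_0\le\alpha$, rounding adds at most $2\alpha$. Then (2) gives $|A|/|\Omega|\le13\alpha(k-1)<\varepsilon/2$, as required.

*Step 1: Lists.* Fix a chain. For nonempty $I\subseteq[r]$ with $|I|\le s$, and for $t\in\{1/K,2/K,\dots,1\}^I$, put $i_0=\min I$ and
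$$G_{I,t}\big((\theta_j)_{j\in I}\big)=f_{q_{i_0}}\Big(\sum_{j\in I}t_j\,(\theta_j\circ\pi_{i_0j})\Big).$$
This is an $sL$-Lipschitz function on a cube whose coordinates are the pairs $(j,y)$ with $j\in I$ and $y\in M_j$. Select at most $J(sL,\gamma)$ coordinates that support a $\gamma$-approximation, using a rule that depends only on $I$ and on the function $G_{I,t}$.

Let $\Lambda_I\subseteq M_{\max I}$ consist of the answers $\pi_{j,\max I}(y)$, over all $t$ and all selected $(j,y)$. Then $|\Lambda_I|\le D$. Let $\Lambda_I^*=\pi_{\max I,r}(\Lambda_I)\subseteq M_r$.

Call the chain *separated* if $\Lambda^*_I\cap\Lambda^*_{I'}=\emptyset$ whenever $\max I<\min I'$. Consider such a pair $I,I'$, put $p=\max I$, and fix all edges of the chain other than $e_p$. Then $\Lambda_I$ depends only on $u_p$, and $\Lambda_{I'}$ depends only on $v_p$. The $p$-th coordinates of their elements therefore form lists of at most $D$ labels for $u_p$ and for $v_p$.

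If $\Lambda^*_I$ meets $\Lambda^*_{I'}$, then $e_p$ can be satisfied from these lists. This has probability at most $D^2\delta$. Summing over at most $4^r$ pairs, the chain is separated with probability at least $1-\alpha$.

*Step 2: Owners.* Fix a separated chain. For $y\in M_r$, let $\mu(y)$ be the largest value of $\min I$ over the sets $I$ with $y\in\Lambda_I^*$, or $1$ if there is no such set. By separation, $y\in\Lambda_I^*$ implies $\min I\le\mu(y)\le\max I$. So $X(I)=\mu(\Lambda_I^*)$ is a marking, and it depends on the chain alone.

By Lemma A.1, with probability at least $1-2\alpha$ the chain is separated and the frame fits its marking. Fix such a chain and frame. Define the *owner* map $o=\rho\circ\mu:M_r\to B$. It satisfies
$$o(\Lambda_I^*)\subseteq I\qquad\text{for all nonempty } I\subseteq B. \tag{5}$$

*Step 3: Influences.* For $t=(t_j)_{j\in B}$ and $\theta=(\theta_j)_{j\in B}$, define an $L$-Lipschitz function on $\mathbb T^B$ by
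$$\Phi_{t,\theta}(h)=f_{q_1}(z+h\circ o\circ\pi_{1r}).$$
Suppose $t_i=1$ for some $i$. Then adding $h\circ o\circ\pi_{1r}$ to $z$ has the same effect as replacing $\theta_i$ by $\theta_i+h\circ o\circ\pi_{ir}\bmod1$. Write $\theta^h$ for the resulting family. For each fixed $h$, it is again uniformly distributed.

We bound the probabilities of three events over $t$ and $\theta$.

**(a)** *No coefficient equals $1$.* This has probability at most $\alpha$, by the choice of $s$.

**(b)** *Some coefficient equals $1$, and some $j$ with $t_j=0$ has influence at least $\tau$ on $\Phi_{t,\theta}$.* Fix $t$ with $t_i=1$, let $I$ be its support, and let $j\in B\setminus I$. By (3), $\Phi_{t,\theta}(h)$ is within $\gamma$ of $G_{I,t}(\theta^h)$, where the arguments are restricted to $I$.

If $h$ and $h'$ differ only at $j$, then $\theta^h$ and $\theta^{h'}$ differ only at coordinates $(i,y)$ with $o(\pi_{ir}(y))=j$. By (5), none of these coordinates is selected for $G_{I,t}$. Since $\theta^h$ and $\theta^{h'}$ are both uniform, we obtain
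$$\mathbb E_\theta|G_{I,t}(\theta^h)-G_{I,t}(\theta^{h'})|\le2\gamma.$$
The expected influence of $j$ is thus at most $4\gamma$. By Markov's inequality and a union bound over $j$, the event has probability at most $4\gamma s/\tau=\alpha$.

**(c)** *Some $j$ with $t_j>0$ has influence at least $\tau$ on $\Phi_{t,\theta}$.* Fix $\theta$, and let $t'$ be obtained from $t$ by lowering $t_j$ by $1/K$. This changes $\Phi_{t,\theta}$ by at most $L/K\le\tau/4$ at every point. So $j$ still has influence at least $\tau/2$ on $\Phi_{t',\theta}$.

For fixed $j$, the map $t\mapsto t'$ is injective, and $\Pr[t]=\kappa\Pr[t']$. By (I1), the event has probability at most
$$\kappa\sum_{t'}\Pr[t']\cdot\big|\{j: j\text{ has influence at least }\tau/2\text{ on }\Phi_{t',\theta}\}\big|\le\kappa J_0=\alpha .$$

*Step 4: Conclusion.* If some coefficient of $t$ equals $1$, the uniformity of $\theta^h$ gives
$$\mathbb E_\theta|f_{q_1}(z+a)-f_{q_1}(z)|=\mathbb E_\theta\,\mathbb E_h|\Phi_{t,\theta}(h+a)-\Phi_{t,\theta}(h)|.$$
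Outside the events (a), (b) and (c), the inner expectation is at most $6\alpha$ by (I2). It is always at most $1$. These three events contribute at most $3\alpha$, and the chains and frames discarded in Step 2 contribute at most $2\alpha$. This proves (4). $\Diamond$

### A.4. Removing short cycles

Each element of $\Omega$ occurs in boundedly many tuples. We can therefore greedily assign each tuple of $\mathcal E$ one of a constant number $Q$ of *types*, so that distinct tuples with a common entry have different types.

We need a fixed finite set $W$ and families $\mathcal F_1,\dots,\mathcal F_Q$ of $k$-tuples of distinct elements of $W$ with two properties:

1. their disjoint union is a hypergraph of girth greater than $g$;
2. each $\mathcal F_c$ meets every box $W_0\times\dots\times W_{k-1}$ with all $|W_i|\ge\varepsilon|W|/2$.

To obtain them, let $|W|=\nu$ be large, and draw $\lceil8k(2/\varepsilon)^k\rceil\nu$ independent uniform tuples for each family. By the Chernoff bound, a given family has fewer than $4k\nu$ draws in a given box with probability at most $e^{-k\nu}$. There are at most $2^{k\nu}$ boxes, so with probability tending to $1$ this happens for no family and no box.

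The expected number of tuples with a repeated entry is bounded independently of $\nu$. So is the expected number of cycles of length at most $g$: there are $O(\nu^j)$ ways to choose $j$ tuples and their linking positions, and each choice closes a cycle with probability at most $\nu^{-j}$. Delete the tuples with repeated entries and one tuple from each short cycle. For large $\nu$, both properties then hold with positive probability. The resulting object does not depend on $C$.

Finally, let $H$ have vertex set $\Omega\times W$. For each $(\omega_i)_i\in\mathcal E$ of type $c$ and each $(w_i)_i\in\mathcal F_c$, let $((\omega_i,w_i))_i$ be an edge of $H$.

Projection to $W$ maps the incidence graph of $H$ to that of the disjoint union of the $\mathcal F_c$. This map is injective on the neighbors of each edge, because the $w_i$ are distinct. It is injective on the neighbors of each vertex $(\omega,w)$, because at most one tuple of each type contains $\omega$. A cycle therefore projects to a closed non-backtracking walk, which contains a cycle of no greater length. Hence $H$ has girth greater than $g$.

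If $C$ is satisfiable, the phase map of Fact 1, composed with the projection to $\Omega$, is an $\eta$-phase map of $H$.

If $C$ is unsatisfiable, let $S$ be a set of at least $\varepsilon|\Omega||W|$ vertices. At least $\varepsilon|\Omega|/2$ elements $\omega$ have a fiber $\{w:(\omega,w)\in S\}$ of size at least $\varepsilon|W|/2$. By Fact 2, these elements contain a tuple of $\mathcal E$. Property 2, applied to the fibers of its entries, gives an edge of $H$ inside $S$. So $S$ is not independent, and the Phase Lemma is proved. $\square$
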